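\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\mD}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\lmo}{\mathrm{LMO}}
\newcommand{\gap}{\mathbf{gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\AvgFW}{\textsc{AvgFW}}
\newcommand{\Geo}{\textsc{GeoAvgFW}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Optimal Frank-Wolfe Rates Near a Face via\\ Geometric Averaging of Step Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Frank-Wolfe method slows down when the solution lies inside a flat face of the constraint set, because the oracle's answers stay far from the iterate. Chen and Sun proposed averaging these answers. They gave a global rate of $O(1/k^p)$ and, for strongly convex objectives on polytopes, a local rate of $O(1/k^{3p/2})$, where $p<1$. We show that averaging with geometric weights and restarts attains the best possible local rate, on polytopes and on curved sets alike. Our method stores a constant number of vectors, sees the set only through linear minimization, and always converges at rate $O(1/k)$. Suppose that the objective has quadratic growth, the solution is in the relative interior of the optimal face, and the set bends away from this face with exponent $q$. Then the error after $k$ oracle calls is $e^{-\Omega(k)}$ for $q<2$, $e^{-\Omega(\sqrt k)}$ for $q=2$, and $O((\log k/k)^{q/(q-2)})$ for $q>2$. The constants depend neither on the ambient dimension nor on the dimension of the face. We prove matching lower bounds for all deterministic methods in all three regimes. The rate for $q=2$ applies to nuclear norm balls, group norm balls, and almost every linear perturbation of a smooth convex problem on a semialgebraic set.
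\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}
\underset{x\in\mD}{\mathrm{minimize}}\quad f(x),
\label{eq:main}
\end{equation}
where $\mD\subset\R^n$ is accessed through a \emph{linear minimization oracle}. Given a direction $y$, the oracle returns an \emph{atom} $\lmo(y)\in\argmin_{s\in\mD}\ip ys$, with ties broken arbitrarily. The Frank-Wolfe (FW) method \citep{fw56,lp66} iterates
\[
s_k=\lmo(\nabla f(x_k)),\qquad x_{k+1}=x_k+\gamma_k(s_k-x_k).
\tag{FW}
\]
Its progress is limited by the \emph{discretization term} $\|s_k-x_k\|^2$, which usually does not tend to zero. Chen and Sun \citep{cs22,cs23} attack this term with the method \AvgFW, which replaces $s_k$ by a running average of the atoms, updated with coefficients $(c/(c+k))^p$ for $0<p<1$. Their main theorems state an objective error of $O(1/k^p)$ in general, and of $O(1/k^{3p/2})$ for strongly convex $f$ once all atoms fall in the optimal face. The second result is aimed at polytopes, since on a curved set the atoms need never reach that face.

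We ask how fast an averaging method can be near a face, and we answer this up to constant factors in the number of oracle calls.

\subsection{Assumptions and contributions}

\paragraph{Assumptions.} Throughout, $\mD$ is compact and convex with diameter at most $D$, and $f:\R^n\to\R$ is convex and $L$-smooth. Norms are Euclidean. For a minimizer $x^*$, write
\[
g^*=\nabla f(x^*),\qquad h(x)=f(x)-f(x^*),\qquad a(x)=\ip{g^*}{x-x^*}.
\]
On $\mD$ we have $0\le a(x)\le h(x)\le\gap(x):=\max_{s\in\mD}\ip{\nabla f(x)}{x-s}$. The \emph{optimal face} is $F=\{x\in\mD:a(x)=0\}$, and $V=\mathrm{span}(F-x^*)$. The components of a vector $u$ in $V$ and $V^\perp$ are $u_V$ and $u_\perp$. The global rate needs nothing more. The local rates use constants $\mu,r,\kappa>0$ and $q\ge1$ such that
\begin{enumerate}[label=(A\arabic*)]
\item $h(x)\ge\frac\mu2\|x-x^*\|^2$ for all $x\in\mD$;
\item $x^*+v\in F$ for all $v\in V$ with $\|v\|\le r$;
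\item $a(x)\ge\kappa\dist(x,F)^q$ for all $x\in\mD$.
\end{enumerate}
Condition (A1) is weaker than strong convexity. Condition (A2) is strict complementarity. On the $\ell_1$ ball with $g^*\neq0$, it says that the degeneracy parameter $\delta$ used for identification in \citep{cs22} is positive. Condition (A3) holds with $q=1$ on every polytope. We collect the constants in
\[
K=\max\Big\{1,\ \frac L\mu,\ \frac Dr,\ \frac{LD^{2-q}}{\kappa}\Big\}.
\]

\paragraph{Contributions.} We give a modification of \AvgFW, called \Geo, that stores $O(1)$ vectors and needs no constants other than $L$ and $D$. With $T_q$ as in Table \ref{tab:rates}, we prove that
\begin{itemize}
\item it converges at rate $O(1/k)$ on every problem \eqref{eq:main} (Theorem \ref{th:global});
\item under (A1)--(A3), it reaches error $\varepsilon LD^2$ in $O(T_q(\varepsilon))$ oracle calls, with a constant that depends only on $q$ and $K$ (Theorem \ref{th:local});
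\item every deterministic method needs $\Omega(T_q(\varepsilon))$ calls on this class, even with unlimited memory and full knowledge of $f$ (Theorem \ref{th:lower}).
\end{itemize}
The main content is in the regimes $q\ge2$, where the face may never be identified. There a flat face costs exactly one factor $\log(1/\varepsilon)$ over the classical FW bounds for uniformly convex sets, however large the dimension of the face.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Growth & Examples & Optimal calls $T_q(\varepsilon)$ & Error after $k$ calls\\
\midrule
$1\le q<2$ & polytopes & $\log(1/\varepsilon)$ & $e^{-\Omega(k)}$\\
$q=2$ & nuclear and group norm balls & $\log^2(1/\varepsilon)$ & $e^{-\Omega(\sqrt k)}$\\
$q>2$ & semialgebraic sets (some $q$) & $\varepsilon^{-(1-2/q)}\log(1/\varepsilon)$ & $O\big((\log k/k)^{q/(q-2)}\big)$\\
\bottomrule
\end{tabular}
\caption{Rates under (A1)--(A3). The local rate of \citep{cs22} is $O(k^{-3p/2})$ with $p<1$, for polytopes.}
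\label{tab:rates}
\end{table}

\subsection{Related works}

\paragraph{Accelerated FW on polytopes.} Away steps give linear convergence at the cost of storing atoms \citep{gm86,lj15,garber20}, and on structured polytopes this storage can be avoided \citep{gm16}. Vanilla FW with open-loop steps has error $O(1/k^2)$ under nondegeneracy assumptions \citep{bach21,wkp23}. Harks \citep{harks26} proves an $O(1/k)$ bound on its distance to the solution without strict complementarity.

\paragraph{Curved sets.} If the gradient does not vanish, FW converges linearly on strongly convex sets \citep{lp66} and at rate $O(k^{-q/(q-2)})$ on $q$-uniformly convex sets \citep{kdp21}. In both cases $F$ is a single point. For larger faces of matrix domains, linear rates are known with higher-rank oracles \citep{ahhl17,dfxy20}. Garber obtains linear rates from extreme eigenvector computations, using steps designed for the spectrahedron \citep{garber25,garber26}. On an arbitrary set, cutting-plane methods need $O(n^2\log(1/\varepsilon))$ calls \citep{hwp26}. Our bounds use no description of the set and contain no dimension.

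\paragraph{Averaged FW.} The idea of averaging atoms to shrink the discretization term is from \citep{cs22}. Running FW on a quadratic model between gradient evaluations is conditional gradient sliding \citep{lz16}. Boosted FW \citep{cp20} also builds one direction from several atoms. Our inner recursion is herding \citep{welling09} with a state that is slightly amplified at every step, a device that gives exponential accuracy in beta encoding and noise shaping \citep{cg16}.

\paragraph{Nonsmooth optimization.} Conditions (A2) and (A3) with $q=2$ say that the support function of $\mD-x^*$ is sharp along $V$ and grows at most quadratically along $V^\perp$. Davis and Jiang \citep{dj22} use a similar splitting to obtain a nearly linear local rate for nonsmooth functions with an active manifold. Their idea of cancelling the sharp components of subgradients is the closest precedent for Lemma \ref{lem:cancel}. We assume no manifold, and we must produce feasible primal points.

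\paragraph{Lower bounds.} In high dimension, $\Omega(1/\varepsilon)$ calls are needed on general sets \citep{jaggi13,lan13}. On strongly convex sets, with no lower bound on $\|g^*\|$, the optimal error is of order $k^{-4}$ \citep{gl26,pokutta26}. Our construction uses Nesterov's tridiagonal chain \citep{nesterov04} and the standard resisting rotation \citep{ny83}. The new step is to place a whole chain inside the face between any two directions normal to it.

\section{The problem with flat faces}
\label{sec:problem}
A step of length $\gamma$ from $x$ toward $s\in\mD$ satisfies
\[
f(x+\gamma(s-x))\le f(x)-\gamma\ip{\nabla f(x)}{x-s}+\frac{L\gamma^2}2\Big(\|(s-x)_V\|^2+\|(s-x)_\perp\|^2\Big).
\]
The two parts of the discretization term behave differently. Let $s=\lmo(y)$. Comparing $s$ with its projection onto $F$ gives
\[
\kappa\dist(s,F)^q\le a(s)\le\|y-g^*\|\dist(s,F).
\]
So the normal part shrinks without any help as $x\to x^*$. The tangential part does not. If $V\ne\{0\}$, every extreme point of $F$ is at distance at least $r$ from $x^*$.

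We therefore want an average $\bar s$ of atoms that keeps a fixed fraction of the descent of the FW atom, and for which the tangential part of $\bar s-x$ is no larger than the normal part. The normal part is typically a power of the current error. To spend only logarithmically many calls, the average must cancel tangential components at a geometric rate. It must do so without knowing $V$ and without storing atoms.

\section{A geometrically averaged Frank-Wolfe method}
\label{sec:method}
Rescale $x$ by $D$ and $f$ by $LD^2$, so that $L=D=1$. We use this normalization for the method and its analysis. In (A1)--(A3) we may then take $\mu=r=\kappa=1/K$.

Fix an integer $R\ge1$ and let $M=10^5R^2$. At the current iterate $x$, define the model
\[
Q(u)=\ip{\nabla f(x)}{u-x}+\tfrac12\|u-x\|^2,\qquad\text{so that}\quad f(u)\le f(x)+Q(u).
\]

\paragraph{A pass.} A pass starts from a \emph{center} $z\in\mD$. Its first oracle call gives the model gap $G=\max_{s\in\mD}\ip{\nabla Q(z)}{z-s}$. Set
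\[
\eta=G/16,\qquad\lambda=24RG,\qquad\gamma_0=0,\qquad z_0=\bar s_0=z,
\]
and for $j=0,1,\dots$ compute
\begin{equation}
\begin{aligned}
y_j&=\nabla Q(z_j),& s_j&=\lmo(y_j),\\
\gamma_{j+1}&=(1+1/M)\gamma_j+\eta,&\beta_j&=\eta/\gamma_{j+1},\\
\bar s_{j+1}&=\bar s_j+\beta_j(s_j-\bar s_j),\qquad& z_{j+1}&=z+\gamma_{j+1}(\bar s_{j+1}-z).
\end{aligned}
\label{eq:pass}
\end{equation}
Let $\psi_j=\ip{y_j}{z-s_j}$. Then $\psi_0=G$, and $\psi_j\ge0$ because $z\in\mD$. The pass ends at the first index $J$ at which one of the following rules applies, checked in this order.
\begin{itemize}
\item \textbf{Restart.} If $J<M$ and $\psi_J<G/2$, begin a new pass with center $z_J$.
\item \textbf{Step.} If $\gamma_{J+1}>1$ or $\|z_{J+1}-z\|>\lambda$, return the minimizer $x'$ of $Q$ on the segment $[z,\bar s_J]$.
\end{itemize}
The last line of \eqref{eq:pass} has the form of \AvgFW, but the weights are different. Atom $s_i$ has weight proportional to $(1+1/M)^{-i}$, so early atoms secure the descent and later atoms make ever finer corrections. Meanwhile $\gamma_j$ grows geometrically, which keeps the shrinking residual $\bar s_j-z$ visible to the oracle.

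\paragraph{A round.} Let $G_x=\gap(x)$, and stop if $G_x=0$. Otherwise do the following.
\begin{enumerate}
\item \emph{Averaging phase.} If $G_x\le1/M$, run passes on $Q$ from the center $z=x$ until the step rule returns a point $x'$. If some center $z$ has $G\le G_x^4$, return $x'=z$ at once instead. Set $x\leftarrow x'$.
\item \emph{Plain phase.} Take $N=\lceil M\log(2+1/G_x)\rceil$ plain steps
\[
x\leftarrow x+\min\{1,\gap(x)\}\,\big(\lmo(\nabla f(x))-x\big).
\]
\end{enumerate}
We write $\Geo(R)$ for the repetition of such rounds.

\paragraph{Removing the parameter.} The method \Geo\ uses a standard doubling schedule. In stage $\ell=0,1,2,\dots$, for each $i=0,\dots,\ell$, it runs $\Geo(2^i)$ from the current $x$ and interrupts it after $2^{\ell-i}$ oracle calls. We denote by $x_k$ the value of $x$ after $k$ calls. The method evaluates at most one gradient per call and keeps a constant number of vectors.

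\section{Convergence analysis}

\subsection{Global convergence}
The first lemma says that the average is a good descent direction on any set.

\begin{lemma}[Descent]
\label{lem:descent}
Consider a pass with $0<G\le1/M$. Then $1\le J\le1+M\log_2(16/G)$, and
\[
z_j\in\mD,\qquad Q(z_j)\le Q(z)-\gamma_jG/8\qquad(0\le j\le J).
\]
Moreover $\ip{y_0}{z-\bar s_J}\ge G/8$. If the pass ends in a restart, the model gap at the new center is at most $2G/3$.
\end{lemma}

Appendix \ref{app:descent} contains the proof. The first center of a round has $G=G_x\le1/M$, so the lemma applies to every pass. In particular, the averaging phase never increases $f$.

\begin{theorem}[Global rate]
\label{th:global}
The iterates of \Geo\ are feasible and $f(x_k)$ is nonincreasing. There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1/2]$,
\[
f(x_k)-f(x^*)\le\varepsilon LD^2\qquad\text{for all }k\ge C/\varepsilon.
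\]
\end{theorem}

This follows from the classical analysis of the plain steps, which make up a fixed fraction of each round (Appendix \ref{app:global}).

\subsection{Averaging cancels the tangential term}
The next lemma provides the average asked for in Section \ref{sec:problem}. It uses neither (A1) nor (A3).

\begin{lemma}[Cancellation]
\label{lem:cancel}
Consider a pass with $0<G\le1/M$ that ends by the step rule. Suppose that some point $b$ satisfies
\begin{equation}
\|z-b\|\le\frac1{4R},\qquad\ip{y_0}{z-b}\ge0,\qquad b+v\in\mD\ \text{ for all }v\in V,\ \|v\|\le\frac1R.
\label{eq:base}
\end{equation}
Then
\[
\|\bar s_J-z\|^2\le G/8\qquad\text{or}\qquad\|\bar s_J-z\|\le2\|(\bar s_J-z)_\perp\|.
\]
\end{lemma}

The reason is that the oracle pushes back against any displacement $z_j-z$ that is large and mostly tangential. So the displacement can leave the ball of radius $\lambda$ only when it has a substantial normal part. If it never leaves, then $\gamma_j$ grows to order one and $\bar s_j$ ends up within $2\lambda$ of $z$. The details are in Appendix \ref{app:cancel}.

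\subsection{Growth in place of manifold identification}
Our analysis does not wait for the atoms to enter $F$. It needs only (A3). For $q\ge2$, it needs only the weaker condition
\[
a(x)\ge\kappa\dist(x,\aff F)^q=\kappa\|(x-x^*)_\perp\|^q\qquad\text{for all }x\in\mD.
\tag{A3$'$}
\]
These conditions hold widely.

\begin{proposition}
\label{prop:examples}
\begin{enumerate}[label=(\roman*)]
\item For every $f$, condition (A3) holds with $q=1$ on polytopes. It holds with $q=2$ on the spectrahedron, the nuclear norm ball, and the group norm ball with disjoint groups. It holds with some finite $q$ on every semialgebraic $\mD$.
\item Let $\mD$ be semialgebraic. For almost every $c\in\R^n$, the objective $f+\ip c\cdot$ satisfies (A1), (A2) and (A3$'$) with $q=2$.
\end{enumerate}
\end{proposition}

Facts of this kind are known; see \citep{dfxy20} for the spectrahedron and \citep{bdl11,dil16} for generic semialgebraic problems. Appendix \ref{app:examples} proves them in the form we use.

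\subsection{Accelerated local convergence}
We can now state the main result. The rates come from the geometry near $F$, but the bounds hold from any feasible starting point.

\begin{theorem}[Local rates]
\label{th:local}
Assume (A1)--(A3). There is a constant $C(q,K)$ such that, for every $\varepsilon\in(0,1/2]$, \Geo\ satisfies $f(x_k)-f(x^*)\le\varepsilon LD^2$ for all $k\ge C(q,K)\,T_q(\varepsilon)$, where
\[
T_q(\varepsilon)=\begin{cases}\log(1/\varepsilon),&1\le q<2,\\ \log^2(1/\varepsilon),&q=2,\\ \varepsilon^{-(1-2/q)}\log(1/\varepsilon),&q>2.\end{cases}
\]
For $q\ge2$, condition (A3$'$) may replace (A3), and $C(q,K)=O_q(K^{10})$.
\end{theorem}

Appendix \ref{app:local} contains the proof. A round that starts at error $h$ costs $O(M\log(1/h))$ calls. For $q\ge2$, it reduces a potential comparable to $h$ by an amount of order $h^{2-2/q}$. For $q<2$, the averaging phase lands so close to $F$ that the plain phase raises the error to a power greater than one.

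The duality gap also decays quickly, since $\gap(x)\le D\sqrt{2Lh(x)}$ whenever $h(x)<LD^2/2$. By Proposition \ref{prop:examples}(ii), the rate $e^{-\Omega(\sqrt k)}$ holds for almost every linear perturbation of any smooth convex objective on a semialgebraic set. Strong convexity is not needed for this.

\section{Lower bounds}
We allow any deterministic method that is given $f$, the problem constants and a feasible starting point. It may query the LMO in arbitrary directions, and it must output a feasible point.

\begin{theorem}[Optimality]
\label{th:lower}
For every $q\ge1$ there are $c_q,\varepsilon_q>0$ with the following property. Let $\varepsilon\le\varepsilon_q$, and consider a deterministic method that makes at most $c_qT_q(\varepsilon)$ oracle calls. Then there are a set $\mD$ in dimension $O_q(T_q(\varepsilon))$, an LMO for it and a starting point such that (A1)--(A3) hold for $f(x)=\frac12\|x\|^2$ with $K\le5000$, and the output $\hat x$ satisfies
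\[
f(\hat x)-f(x^*)>\varepsilon LD^2.
\]
\end{theorem}

The construction is in Appendix \ref{app:lower}. For $q\ge2$, the solution has components along $m$ directions normal to $F$, and these must be found in order. Here $m$ is of order $\log(1/\varepsilon)$ for $q=2$ and $\varepsilon^{-(1-2/q)}$ for $q>2$. The oracle hides each direction under a much larger tangential vector, and removing that vector typically takes order $\log(1/\varepsilon)$ calls. Thus the logarithmic length of the averaging phase cannot be avoided. In particular, for $q=2$ no deterministic method has a linear rate whose constants depend on $K$ alone.

\section{Discussion}
Chen and Sun traced the slowness of FW to the discretization term and proposed averaging as the remedy. Our results show that, with geometric weights, this remedy is optimal near a face. Storing atoms or solving subproblems over their hull cannot improve the dependence on $\varepsilon$ over the class (A1)--(A3).

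The results have limits. They concern a modified method and say nothing about \AvgFW\ with its original weights. The lower bound is for the class, and particular sets such as the spectrahedron admit faster specialized methods \citep{garber25,garber26}. Without (A2) we prove only the rate $O(1/k)$. Some such condition is needed for dimension-free bounds: minimizing $\frac12\|x\|^2$ on the unit simplex satisfies (A1) and (A3) with $F=\mD$, yet it is the standard example requiring $\Omega(1/\varepsilon)$ atoms \citep{jaggi13,lan13}. Finally, our constants were chosen for short proofs, and we report no experiments. We leave open the optimal dependence on $K$ and lower bounds for randomized methods.

\appendix

\section{Accumulated descent}
\label{app:descent}
Fix a pass with $0<G\le1/M$ and put $w_j=z_j-z=\gamma_j(\bar s_j-z)$. Then $y_j=y_0+w_j$, and \eqref{eq:pass} gives
\begin{equation}
w_{j+1}=w_j+\Delta_j,\qquad\Delta_j=w_j/M+\eta(s_j-z).
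\label{eq:w}
\end{equation}
No rule applies before index $J$, so $\gamma_j\le1$ and $\|w_j\|\le\lambda$ for $j\le J$. We also have $\lambda^2=576R^2G^2\le MG^2/128$ and $\lambda/M\le\eta/100$. Hence, for $j\le J$,
\begin{equation}
\lambda^2\le\frac G{128},\qquad\frac{\|w_j\|^2}M\le\frac{\eta G}8,\qquad\|\Delta_j\|^2\le2\eta^2=\frac{\eta G}8.
\label{eq:small}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:descent}]
Since $\psi_0=G$, $\gamma_1=\eta\le1$ and $\|w_1\|\le\eta\le\lambda$, neither rule applies at index $0$. Thus $J\ge1$. The upper bound on $J$ follows from $\gamma_j\ge\eta(1+1/M)^{j-1}$ and $(1+1/M)^M\ge2$. Since $\beta_0=1$ and $\beta_j\in(0,1]$, each $\bar s_j$ with $j\ge1$ is a convex combination of atoms. So $z_j\in\mD$ for $j\le J$.

Let $\phi_j=Q(z_j)-Q(z)=\ip{y_0}{w_j}+\frac12\|w_j\|^2$. Then $\ip{y_j}{w_j}=\phi_j+\frac12\|w_j\|^2$. By \eqref{eq:w} and \eqref{eq:small},
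\begin{align*}
\phi_{j+1}&=\phi_j+\ip{y_j}{\Delta_j}+\tfrac12\|\Delta_j\|^2\\
&=\Big(1+\frac1M\Big)\phi_j-\eta\psi_j+\frac{\|w_j\|^2}{2M}+\frac{\|\Delta_j\|^2}2
\le\Big(1+\frac1M\Big)\phi_j+\eta\Big(\frac G8-\psi_j\Big).
\end{align*}
Unrolling this with the weights $\omega_{j,i}=\eta(1+1/M)^{j-1-i}$ gives
\[
\phi_j\le\sum_{i<j}\omega_{j,i}\Big(\frac G8-\psi_i\Big),\qquad\sum_{i<j}\omega_{j,i}=\gamma_j.
\]
For $i<\min\{J,M\}$ we have $\psi_i\ge G/2$, and all other $\psi_i$ are nonnegative. The indices $i<M$ carry at least half of the total weight. Indeed, if $j>M$, the remaining indices carry $\gamma_{j-M}$, and $\gamma_j\ge(1+1/M)^M\gamma_{j-M}\ge2\gamma_{j-M}$. Therefore $\phi_j\le\gamma_j(G/8-G/4)=-\gamma_jG/8$ for $j\le J$. The bound on $\ip{y_0}{z-\bar s_J}$ follows from $\gamma_J\ip{y_0}{\bar s_J-z}\le\phi_J$.

After a restart, the model gap at $z_J$ is
\[
\ip{y_J}{z_J-s_J}=\psi_J+\phi_J+\tfrac12\|w_J\|^2\le\frac G2+\frac G{256}\le\frac{2G}3.\qedhere
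\]
\end{proof}

We record what the step rule does. With $\Gamma=\ip{y_0}{z-\bar s_J}\ge G/8$ and $d=\|\bar s_J-z\|$,
\begin{equation}
x'=z+\alpha(\bar s_J-z),\qquad\alpha=\min\{1,\Gamma/d^2\},\qquad Q(x')\le Q(z)-\alpha\Gamma/2.
\label{eq:step}
\end{equation}
In particular, $\alpha=1$ whenever $d^2\le G/8$.

\section{Cancellation by averaging}
\label{app:cancel}
\begin{proof}[Proof of Lemma \ref{lem:cancel}]
Write $w=w_J$. If $\gamma_{J+1}>1$, then $\gamma_J\ge1/2$. In that case \eqref{eq:small} gives $\|\bar s_J-z\|^2\le4\lambda^2\le G/8$.

Otherwise $\|w_{J+1}\|>\lambda\ge\|w\|$, and so $\|w\|\ge\lambda-2\eta\ge\lambda/2$. The vector $w$ is a positive multiple of $\bar s_J-z$, so it suffices to show that $\|w_\perp\|\ge\|w\|/2$. Suppose not. Then $\|w_V\|\ge\|w\|/2$. Put $v=w_V/(R\|w_V\|)$, so that $b\pm v\in\mD$. By \eqref{eq:base} and the definition of $G$,
\begin{align*}
\ip{y_0}{z-b+v}&=2\ip{y_0}{z-b}-\ip{y_0}{z-(b+v)}\ge-G,\\
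\ip{w}{z-b+v}&\ge-\frac{\|w\|}{4R}+\frac{\|w\|}{2R}\ge\frac\lambda{8R}=3G.
\end{align*}
Comparing $s_J$ with $b-v$ gives $\psi_J\ge\ip{y_0+w}{z-b+v}\ge2G$. Hence
\[
\ip w{z-s_J}=\psi_J-\ip{y_0}{z-s_J}\ge G.
\]
Now \eqref{eq:w} and \eqref{eq:small} give
\[
\|w_{J+1}\|^2-\|w\|^2=\frac{2\|w\|^2}M-2\eta\ip w{z-s_J}+\|\Delta_J\|^2\le\eta G\Big(\frac14-2+\frac18\Big)<0.
\]
This contradicts $\|w_{J+1}\|>\|w\|$.
\end{proof}

\section{Global rate}
\label{app:global}
Consider a plain step from $x$ to $x^+$, of length $t=\min\{1,\gap(x)\}$. By smoothness,
\begin{equation}
h(x^+)\le h(x)+\min_{0\le t'\le1}\Big(-t'\gap(x)+\frac{t'^2}2\Big)\le h(x)-\frac t2\gap(x).
\label{eq:plain}
\end{equation}
Since $h(x^+)\ge0$, it follows that
\begin{equation}
\gap(x)\le\sqrt{2h(x)}\qquad\text{whenever }h(x)<1/2.
\label{eq:gap}
\end{equation}
By \eqref{eq:plain}, \eqref{eq:step} and Lemma \ref{lem:descent}, every update keeps $x$ feasible and does not increase $f$.

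\begin{lemma}[Cost of rounds]
\label{lem:cost}
A round of $\Geo(R)$ that starts at $x$ makes $O(M\log(2+1/h(x)))$ calls. For $\varepsilon\le1/2$, the rounds that start with error above $\varepsilon$ make $O(1/\varepsilon+M\log(1/\varepsilon))$ calls in total. The implied constants are absolute.
\end{lemma}

\begin{proof}
A pass that ends in a restart makes at most $M$ calls and multiplies $G$ by at most $2/3$. The averaging phase ends once $G\le G_x^4$, so there are $O(\log(1/G_x))$ such passes. The last pass makes $O(M\log(1/G_x))$ calls by Lemma \ref{lem:descent}. So a round makes $O(N)$ calls, where $N$ is its number of plain steps. The first claim follows from $G_x\ge h(x)$.

For the second claim, use $t'=2/(i+2)$ in \eqref{eq:plain} at plain step $i=0,1,\dots$. The usual induction shows that the error is at most $2/(i+2)$ after $i\ge1$ plain steps. All but the last of the rounds in question end with error above $\varepsilon$, so together they contain fewer than $2/\varepsilon$ plain steps. The first claim bounds the cost of the last one.
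\end{proof}

\begin{lemma}[Doubling]
\label{lem:doubling}
Let $R$ be a power of two. Suppose that $\Geo(R)$ reaches error $\varepsilon$ within $B\ge1$ calls from every feasible point. Then \Geo\ has error at most $\varepsilon$ from call $8RB$ onward.
\end{lemma}

\begin{proof}
Stage $\ell=\log_2R+\lceil\log_2B\rceil$ gives $\Geo(R)$ at least $B$ consecutive calls. Stages $0,\dots,\ell$ make at most $2^{\ell+2}\le8RB$ calls in total, and the error never increases.
\end{proof}

Theorem \ref{th:global} follows from these two lemmas with $R=1$.

\section{Local rates}
\label{app:local}
Throughout this appendix, $R$ is the power of two in $[2K^2,4K^2)$. We study one round of $\Geo(R)$ that starts at $x$ with
\[
0<h:=h(x)\le h_1:=\frac1{2M^2}.
\]
By \eqref{eq:gap}, $G_x\le\sqrt{2h}\le1/M$, so the averaging phase takes place. We write $z$ for its last center, $x'$ for its output, and $x^+$ for the iterate at the end of the round.

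\begin{lemma}
\label{lem:model}
If $u\in\mD$ and $Q(u)\le0$, then $a(u)\le h(u)\le h$ and $\|u-x\|\le\sqrt{8h}$. Every direction $y$ queried during the round satisfies $\|y-g^*\|\le5\sqrt h$.
\end{lemma}

\begin{proof}
We have $h(\cdot)\le h+Q(\cdot)$. This gives the first claim, and also $Q\ge-h$ on $\mD$. So
\[
-h\le Q\big(\tfrac{x+u}2\big)=\tfrac12Q(u)-\tfrac18\|u-x\|^2\le-\tfrac18\|u-x\|^2.
\]
Since $f$ is convex and $1$-smooth,
\begin{equation}
\|\nabla f(u)-g^*\|^2\le2(h(u)-a(u))\le2h(u)\qquad\text{for all }u\in\mD.
\label{eq:coco}
\end{equation}
This covers the queries of the plain phase. Every other query is $\nabla Q(u)=\nabla f(x)+u-x$ for a feasible $u$ with $Q(u)\le0$, by Lemma \ref{lem:descent}. It is within $\sqrt{2h}+\sqrt{8h}\le5\sqrt h$ of $g^*$.
\end{proof}

\subsection{The case $q\ge2$}
A step toward an average that is far from $\aff F$ may decrease $h$ very little, but it then increases $a$. Since $a\le h$, this cannot go on for long. We capture this with the potential
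\[
E(u)=h(u)-\theta a(u),\qquad\theta=\frac1{256K},
\]
which satisfies $h(u)/2\le E(u)\le h(u)$ on $\mD$.

\begin{lemma}
\label{lem:potential}
Assume (A1), (A2) and (A3$'$) with $q\ge2$. Then $E(x^+)\le E(x)-2^{-18}K^{-3}h^{2-2/q}$.
\end{lemma}

\begin{proof}
A plain step of length $t$ from a point $u$ lowers $h(\cdot)$ by at least $t\,h(u)/2$, and it lowers $a(\cdot)$ by at most $t\,a(u)\le t\,h(u)$. So plain steps do not increase $E$, and it suffices to prove the bound for $x'$. A decrease of $\theta h$ is enough, because $h\le1$ and $q\ge2$.

If $Q(z)\le-h/(8K)$, then
\[
E(x')\le h(x')\le h-\frac h{8K}\le E(x)+\theta h-\frac h{8K}\le E(x)-\theta h.
\]
So assume that $Q(z)>-h/(8K)$. The same then holds at all earlier centers.

\emph{A base point.} Let $b=x+(x^*-x)/(2K)$. Convexity and (A1) give
\[
Q(b)\le-\frac h{2K}+\frac{2Kh}{8K^2}=-\frac h{4K}.
\]
Every center $z'$ of the round therefore has model gap at least
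\begin{equation}
\ip{\nabla Q(z')}{z'-b}\ge Q(z')-Q(b)\ge\frac h{8K}.
\label{eq:Glow}
\end{equation}
This exceeds $4h^2\ge G_x^4$, so the phase ends by the step rule. By (A2) and convexity, $b+v\in\mD$ for all $v\in V$ with $\|v\|\le1/(2K^2)$. Lemma \ref{lem:model} gives $\|z-b\|\le2\sqrt{8h}\le4/M\le1/(4R)$. Thus \eqref{eq:base} holds for the last pass.

\emph{Restarts.} Let $\tilde E(u)=h+Q(u)-\theta a(u)$. Then $E\le\tilde E$, with equality at $x$. By Lemma \ref{lem:descent} and \eqref{eq:Glow}, a restart lowers $Q$ by at least $\gamma_Jh/(64K)$. It lowers $a$ by at most $\gamma_Jh$. Hence $\tilde E(z)\le E(x)$.

\emph{The final step.} Use the notation of \eqref{eq:step} and put $S=h+a(\bar s_J)$. We have $\Gamma\ge h/(64K)=4\theta h$ and $a(x')-a(z)\ge\alpha(a(\bar s_J)-h)$. So
\[
E(x)-E(x')\ge\tilde E(z)-\tilde E(x')\ge2\alpha\theta h+\alpha\theta(a(\bar s_J)-h)=\theta\alpha S.
\]
If $\alpha=1$, this is at least $\theta h$. Otherwise $d^2>G/8$, and Lemma \ref{lem:cancel} with (A3$'$) gives
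\[
d\le2\big(\|(\bar s_J-x^*)_\perp\|+\|(z-x^*)_\perp\|\big)\le4(KS)^{1/q}.
\]
Since $S\ge h$ and $q\ge2$,
\[
\theta\alpha S=\frac{\theta\,\Gamma S}{d^2}\ge\frac1{256K}\cdot\frac h{64K}\cdot\frac{S^{1-2/q}}{16K}\ge\frac{h^{2-2/q}}{2^{18}K^3}.\qedhere
\]
\end{proof}

\subsection{The case $q<2$}
Distances in $\mD$ are at most $1$, so (A3) remains true when $q$ is increased. We may therefore assume $4/3\le q<2$. Then $\sigma=q/(2q-2)$ lies in $(1,2]$.

\begin{lemma}
\label{lem:super}
Assume (A1)--(A3) with $4/3\le q<2$. There is $h_2=h_2(q,K)\in(0,h_1]$ such that $h(x^+)\le h^{(1+\sigma)/2}$ whenever $h\le h_2$.
\end{lemma}

\begin{proof}
Below, ``small'' means below a threshold that depends only on $q$ and $K$. Put
\[
\bar a=(10K\sqrt h)^{q/(q-1)}=(100K^2h)^\sigma\ge100h^2.
\]

\emph{Atoms.} Let $u\in\mD$ satisfy $a(u)>\bar a$, and let $u_F$ be its projection onto $F$. For every query $y$ of the round, Lemma \ref{lem:model} and (A3) give
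\begin{equation}
\ip y{u-u_F}\ge a(u)-5\sqrt h\,(Ka(u))^{1/q}\ge a(u)/2>0.
\label{eq:sharp}
\end{equation}
So every atom $s$ returned in the round has $a(s)\le\bar a$.

\emph{Averaging phase.} We claim that $a(x')\le\bar a$. This is clear if $a(z)\le\bar a$, because $x'$ is a convex combination of $z$ and atoms. Otherwise let $b=z_F$. By \eqref{eq:sharp}, the model gap at $z$ satisfies
\[
G\ge\ip{y_0}{z-b}\ge a(z)/2>4h^2\ge G_x^4,
\]
so the phase ends by the step rule. Both $\|b-x^*\|$ and $\|z-b\|$ are at most $\|z-x^*\|\le\sqrt{2Kh}$. For small $h$ this is at most $1/(4R)$, and then (A2) shows that \eqref{eq:base} holds. Since $a(\bar s_J)\le\bar a<a(z)\le2G$, Lemma \ref{lem:cancel} gives
\[
d^2\le\max\{G/8,\ 16(2KG)^{2/q}\}.
\]
Here $G\le\sqrt{2h}$ and $2/q>1$, so the maximum is $G/8$ for small $h$. Thus $\alpha=1$ and $x'=\bar s_J$, which proves the claim.

\emph{Plain phase.} Every iterate $u$ of this phase is a convex combination of $x'$ and atoms, so $a(u)\le\bar a$. Hence $\|(u-x^*)_\perp\|^2\le\dist(u,F)^q\le K\bar a$. Let $g=\nabla f(u)$. Using $g^*\perp V$, (A1) and \eqref{eq:coco},
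\begin{align*}
h(u)\le\ip g{u-x^*}&=\ip{g_V}{u-x^*}+a(u)+\ip{g-g^*}{(u-x^*)_\perp}\\
&\le\|g_V\|\sqrt{2Kh(u)}+\bar a+\sqrt{2K\bar a\,h(u)}.
\end{align*}
If $h(u)\ge32K\bar a$, the last two terms sum to at most $h(u)/2$, and so $\|g_V\|^2\ge h(u)/(8K)$. By (A2),
\[
\gap(u)\ge\ip g{u-x^*}+\|g_V\|/K\ge\|g_V\|/K.
\]
Also $\gap(u)\le1$ by \eqref{eq:gap}. So by \eqref{eq:plain}, the step from $u$ multiplies the error by at most $1-1/(16K^3)$. Since $N\ge\frac M2\log\frac1{2h}$ and $M\ge32K^3$,
\[
h(x^+)\le\max\{32K\bar a,\ he^{-N/(16K^3)}\}\le\max\{32K\bar a,\ 2h^2\}=32K(100K^2h)^\sigma.
\]
This is at most $h^{(1+\sigma)/2}$ for small $h$.
\end{proof}

\subsection{Counting oracle calls}
\begin{proof}[Proof of Theorem \ref{th:local}]
Run $\Geo(R)$ from any feasible point. Recall that $R=O(K^2)$ and $M=O(K^4)$.

Let $q\ge2$. By Lemma \ref{lem:cost}, the rounds that start with error above $h_1$ make $O(M^2)=O(K^8)$ calls. After them, Lemma \ref{lem:potential} and $h\ge E$ show that $E$ falls from any level $e\le1$ to $e/2$ within $O(K^3e^{-(1-2/q)})$ rounds. Sum over dyadic levels until $E\le\varepsilon/2$, which implies that the error is at most $\varepsilon$. This gives $O(K^3\log(1/\varepsilon))$ rounds if $q=2$, and $O_q(K^3\varepsilon^{-(1-2/q)})$ rounds if $q>2$. Each round that starts with error above $\varepsilon$ makes $O(M\log(1/\varepsilon))$ calls. The total is $O_q(K^8T_q(\varepsilon))$, and Lemma \ref{lem:doubling} turns this into $O_q(K^{10}T_q(\varepsilon))$.

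Let $q<2$. The rounds that start with error above $h_2$ make $O_{q,K}(1)$ calls. Consider the rounds that start with error $h\in(\varepsilon,h_2]$. By Lemma \ref{lem:super}, their values of $\log(1/h)$ grow by a factor of at least $(1+\sigma)/2>1$ per round, and all of them are below $\log(1/\varepsilon)$. So these values sum to $O_q(\log(1/\varepsilon))$. Lemmas \ref{lem:cost} and \ref{lem:doubling} finish the proof.
\end{proof}

\section{Hard instances}
\label{app:lower}
In this appendix we drop the normalization $D=1$. Let $f(x)=\frac12\|x\|^2$, so that $L=\mu=1$ and $g^*=x^*$. Let $X_i$ be the span of the first $i$ coordinate vectors $e_1,\dots,e_i$ of $\R^n$, with $X_0=\{0\}$.

\paragraph{Blocks.} Split $1,\dots,n$ into consecutive blocks of lengths $\ell_1,\dots,\ell_m$. Write $y^{(j)}$ for the part of a vector $y$ in block $j$. Let $A$ be the $n\times n$ matrix whose $i$th column is $0$ if $i$ ends a block, and $e_i-\frac12e_{i+1}$ otherwise. By the triangle inequality, $\|A\|\le3/2$ and
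\begin{align}
\|Av\|&\ge\|v\|/2&&\text{if $v$ vanishes at the ends of all blocks},\label{eq:A1}\\
\|(A^Ty)^{(j)}\|&\ge\|y^{(j)}\|/2&&\text{if $y$ vanishes at the end of block $j$}.\label{eq:A2}
\end{align}
Let $u_j$ be the unit vector on block $j$ with entries proportional to $1,2,\dots,2^{\ell_j-1}$. Its entries on the block are at least $2^{-\ell_j}$, and the last one is at least $1/2$. Put $V=\mathrm{range}(A)$. Then $u_1,\dots,u_m$ is an orthonormal basis of $V^\perp$.

\paragraph{The set.} Take numbers $\xi_j>0$ and $\delta_j\ge0$ with $\delta_m=0$, and define
\[
c_j=\xi_1u_1+\dots+\xi_ju_j+\delta_ju_j,\qquad x^*=c_m.
\]
For a coordinate $i$ in block $j$, let $\bar u$ be $u_j$ with the entries before $i$ set to zero, and define
\[
o_i=c_j+(\xi_j+\delta_j)\Big(\frac{\|\bar u\|^2}{\ip{\bar u}{e_i}}\,e_i-\bar u\Big).
\]
Then $o_i\in X_i$. The difference $o_i-c_j$ is supported on the coordinates $\ge i$ of block $j$. It is orthogonal to $\bar u$, and hence to $u_j$. By Pythagoras, its norm is at most $2^{\ell_j}(\xi_j+\delta_j)$. The nonzero columns of $A$ with index $\ge i$ in block $j$ span all vectors with this support that are orthogonal to $u_j$. So, by \eqref{eq:A1},
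\begin{equation}
o_i=c_j+Av_i,\qquad v_i\perp X_{i-1},\qquad\|v_i\|\le2^{\ell_j+1}(\xi_j+\delta_j).
\label{eq:mask}
\end{equation}
If $i$ ends its block, then $v_i=0$. Finally, define
\[
P_i=\big\{o_i+Ab+2\delta_jAb':\ b,b'\in X_{i-1},\ \|b\|,\|b'\|\le1,\ b'\text{ supported on block }j\big\}
\]
and $\mD=\conv(P_1\cup\dots\cup P_n)$. Note that $P_i\subset X_i$.

\begin{lemma}[One coordinate per call]
\label{lem:chain}
If $y\in X_i$ with $i<n$, then $\ip y\cdot$ attains its minimum over $\mD$ in $P_1\cup\dots\cup P_{i+1}\subset X_{i+1}$.
\end{lemma}

\begin{proof}
Let $i'\ge i+1$ lie in block $j'$. We have $A^Ty\in X_i\subset X_{i'-1}$, so $\ip y{Av_{i'}}=0$ and
\[
\min_{s\in P_{i'}}\ip ys=\ip y{c_{j'}}-\|A^Ty\|-2\delta_{j'}\|(A^Ty)^{(j')}\|.
\]
This depends on $i'$ only through $j'$. Let $j$ be the block of $i+1$, and let $j'>j$. Then $(A^Ty)^{(j')}=0$ and $\ip y{c_{j'}}=\ip y{c_j}-\delta_j\ip y{u_j}$. The vector $y$ vanishes at the end of block $j$, so \eqref{eq:A2} gives $\ip y{u_j}\le2\|(A^Ty)^{(j)}\|$. Hence the minimum over $P_{i'}$ is no smaller than the minimum over $P_{i+1}$.
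\end{proof}

\paragraph{Parameters.} We use one family for each regime.
\begin{itemize}
\item For $q<2$, take $m=1$, $\ell_1=n$ and $\xi_1=2^{-n}$.
\item For $q=2$, take any $m\ge2$. Set $\ell_j=j$ and $\xi_j=\delta_j=4^{-j}$ for $j<m$. Set $\ell_m=1$ and $\xi_m=4^{-m}$.
\item For $q>2$, take an integer $\ell\ge1$, and let $\delta=4^{-\ell}$ and $m=\lceil\delta^{2-q}\rceil$. Set $\ell_j=\ell$, $\delta_j=\delta$ and $\xi_j=\delta/(4m)$ for $j<m$. Set $\ell_m=1$ and $\xi_m=\delta/(4\sqrt m)$.
\end{itemize}

\begin{lemma}
\label{lem:hard}
In each family, $x^*$ minimizes $f$ on $\mD$, and (A1)--(A3) hold with $D=17$, $r=1/2$ and $\kappa=17^{-q}/16$. In particular, $K\le5000$.
\end{lemma}

\begin{proof}
Let $x\in P_i$, with $i$ in block $j$. Since $x^*\perp V$,
\[
\ip{x^*}{x-x^*}=\xi_j\delta_j-\tau_j,\qquad\text{where }\tau_j=\sum_{j'>j}\xi_{j'}^2.
\]
This is zero for $j=m$. For $j<m$, which occurs only when $q\ge2$, the parameters satisfy
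\[
\xi_j\le\delta_j=4^{-\ell_j},\qquad\tau_j\le\xi_j\delta_j/2,\qquad\xi_j\delta_j/2\ge\delta_j^q/16.
\]
For $q>2$, the last inequality uses $m\le2\delta^{2-q}$. So $\ip{x^*}{x-x^*}\ge0$ on $\mD$, which shows that $x^*$ is the minimizer and that (A1) holds. Also $F$ is the convex hull of the pieces in the last block. It lies in $x^*+V$ and contains $P_n=\{x^*+Ab:\|b\|\le1\}$. By \eqref{eq:A1}, (A2) holds with $r=1/2$.

If $q<2$, then $F=\mD$ and (A3) is trivial. In this case $\|v_i\|\le2$, so $\|x-x^*\|\le\frac32\sqrt5$ on $\mD$.

If $q\ge2$, then $F=P_n$. Let $j<m$ and write $x=c_j+A(v_i+b+2\delta_jb')$. By \eqref{eq:mask}, $v_i\perp b$ and $\|v_i\|^2\le16\delta_j$. So
\[
\|v_i+b+2\delta_jb'\|\le\sqrt{1+16\delta_j}+2\delta_j\le1+10\delta_j.
\]
Also $\|c_j-x^*\|^2=\delta_j^2+\tau_j\le4\delta_j^2$. Hence $\dist(x,F)\le2\delta_j+15\delta_j=17\delta_j$, while $a(x)\ge\delta_j^q/16$. This proves (A3) on every piece, and it extends to $\mD$ by convexity of $\dist(\cdot,F)^q$. Finally, $\|x-x^*\|\le17/4+3/2$ on $\mD$, so the diameter is at most $17$.
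\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Fix an oracle for $\mD$ that returns a minimizer from the piece of lowest index that contains one. For a matrix $U\in\R^{2n\times n}$ with orthonormal columns, the map $y\mapsto U\,\lmo(U^Ty)$ is an oracle for $U\mD$. Lemma \ref{lem:hard} holds for $U\mD$ as well.

Suppose that the method makes $k\le n-2$ calls. We choose $U$ while it runs. Fix the first column and provide the starting point $Uo_1$. When query $i$ arrives, choose column $i+1$ orthogonal to the earlier columns and to queries $1,\dots,i$. All later columns will also be orthogonal to these queries. So $U^T$ maps query $i$ to a vector in $X_i$ that is already determined. By Lemma \ref{lem:chain}, the answer involves only the first $i+1$ columns.

After the method outputs $\hat x$, choose the remaining columns orthogonal to the earlier ones, to all queries and to $\hat x$. There is room for this in $\R^{2n}$. Column $n$ is among the remaining ones, so feasibility of $\hat x$ and (A1) give
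\[
f(\hat x)-f(Ux^*)\ge\tfrac12\|\hat x-Ux^*\|^2\ge\tfrac12\ip{x^*}{e_n}^2.
\]
In the three families we have
\[
\begin{array}{lll}
q<2:&\ip{x^*}{e_n}^2\ge4^{-n-1},&\\[2pt]
q=2:&\ip{x^*}{e_n}^2=16^{-m},&n=1+m(m-1)/2,\\[2pt]
q>2:&\ip{x^*}{e_n}^2\ge\delta^q/32,&n=1+(\lceil\delta^{2-q}\rceil-1)\log_4(1/\delta).
\end{array}
\]
Take the largest $n$, $m$ or $\ell$, respectively, for which the displayed bound exceeds $2\cdot17^2\varepsilon$. For small $\varepsilon$ this gives $n=\Theta(\log(1/\varepsilon))$, $m=\Theta(\log(1/\varepsilon))$ and $\delta=\Theta_q(\varepsilon^{1/q})$, respectively. In each case $n=\Theta_q(T_q(\varepsilon))$, and the error exceeds $\varepsilon LD^2$.
\end{proof}

\section{Growth conditions}
\label{app:examples}
\begin{proof}[Proof of Proposition \ref{prop:examples}(i)]
We may assume $F\ne\mD$. The function $a$ is affine and $\dist(\cdot,F)^q$ is convex, so it suffices to check (A3) at extreme points. A polytope has finitely many, which gives $q=1$. For the other named sets, scale to unit radius or unit trace.

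\emph{Spectrahedron.} Let $\delta>0$ be the gap between the two smallest distinct eigenvalues of $g^*$. Split a unit vector as $v=v_1+v_2$, with $v_1$ in the bottom eigenspace and $v_2$ orthogonal to it. Choose a unit vector $e$ in that eigenspace with $v_1=\|v_1\|e$. Then $ee^T\in F$, $\|vv^T-ee^T\|^2=2\|v_2\|^2$, and $a(vv^T)\ge\delta\|v_2\|^2$.

\emph{Nuclear norm ball.} Let $\sigma_1$ be the largest singular value of $-g^*$, and let $\sigma_1-\delta$ be the next distinct one, or $0$ if there is none. Work in singular vector coordinates. Split unit vectors as $u=(u_1,u_2)$ and $v=(v_1,v_2)$, where the first parts correspond to $\sigma_1$. Put
\[
\rho^2=\|u_1-v_1\|^2+\|u_2\|^2+\|v_2\|^2=2-2\ip{u_1}{v_1}.
\]
Then $a(uv^T)\ge\sigma_1\rho^2/2-(\sigma_1-\delta)\|u_2\|\|v_2\|\ge\delta\rho^2/2$. Choose a unit vector $e$ with $u_1=\|u_1\|e$. The matrix $(e,0)(e,0)^T$ lies in $F$. We have $\|u-(e,0)\|\le\sqrt2\|u_2\|$ and $\|v-(e,0)\|\le\|u_1-v_1\|+\|u_2\|+\|v_2\|$. So $\dist(uv^T,F)\le3\rho$.

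\emph{Group norm ball.} Let $\sigma_1$ be the largest norm of a group of $g^*$. If a unit vector $u$ is supported on a group that attains it, then $a(u)=\sigma_1\|u-e\|^2/2$, where $e\in F$ is the normalized restriction of $-g^*$ to that group. On the other groups, $a(u)$ is bounded below by a positive constant and $\dist(u,F)\le2$.

\emph{Semialgebraic sets.} The functions $a$ and $\dist(\cdot,F)$ are continuous and semialgebraic on the compact set $\mD$, and they have the same zeros. The \L ojasiewicz inequality \citep{bcr98} then gives $\dist(\cdot,F)^q\le Ca$ for some $q$ and $C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}(ii)]
The function $\varphi(y)=\max_{x\in\mD}\{\ip yx-f(x)\}$ is convex and Lipschitz. By Alexandrov's theorem, it has a second-order expansion at $-c$ for almost every $c$. For such $c$, the point $x^*=\nabla\varphi(-c)$ is the unique minimizer of $f+\ip c\cdot$ on $\mD$. The expansion and the Lipschitz property give a constant $C$ with
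\[
\varphi(-c+e)\le\varphi(-c)+\ip{x^*}e+C\|e\|^2\qquad\text{for all }e.
\]
Thus $f(x)+\ip cx\ge-\varphi(-c)+\ip e{x-x^*}-C\|e\|^2$ on $\mD$. Maximizing over $e$ gives (A1).

Let $\Pi$ be the projection onto $\mD$, and let $Y(z)=z-\Pi(z)$. This map is semialgebraic, so outside a closed null set $Z$ it is $C^1$ with locally constant rank. Put $g^*=\nabla f(x^*)+c$ and $z^*=x^*-g^*$. Then $\Pi(z^*)=x^*$, and $c$ is the image of $z^*$ under the Lipschitz map $z\mapsto-Y(z)-\nabla f(\Pi(z))$. This map sends $Z$ to a null set, so $z^*\notin Z$ for almost every $c$.

The level set $\{Y=-g^*\}$ equals $F-g^*$. By the constant rank theorem, it is a $C^1$ submanifold near $z^*$, and $\dist(z,F-g^*)\le C'\|Y(z)+g^*\|$ for $z$ near $z^*$. The tangent cone of the convex set $F$ at $x^*$ is therefore a subspace, which gives (A2).

For $x\in\mD$ near $x^*$, take $z=x-g^*$, so that $Y(z)+g^*=x-\Pi(z)$. The projection inequality gives
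\[
\|x-\Pi(z)\|^2\le\ip{g^*}{x-\Pi(z)}\le a(x).
\]
Hence $\dist(x,F)^2\le C'^2a(x)$ near $x^*$. For a general $x\in\mD$, apply this at $x^*+t(x-x^*)$, with a small $t>0$ that does not depend on $x$. The result is $t\|(x-x^*)_\perp\|^2\le C'^2a(x)$, which is (A3$'$) with $q=2$.
\end{proof}

\end{document}
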